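\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{{\Large\bf On the Approximate Population Monotonicity\\ of Independent Set Games}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Xiao, Du and Xu characterized the independent set games that have a population monotonic allocation scheme.
We study, for an arbitrary independent set game, the least factor $\rho$ by which efficiency must be relaxed for such a scheme to exist.
We prove that $2-1/\Delta\le\rho\le(\Delta+1)/2$, where $\Delta$ is the maximum degree of an easily computed subgraph, taken to be at least one.
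Both bounds are sharp, and the lower bound is exact for all bipartite graphs.
The only values of $\rho$ below $7/4$ are $1$, $3/2$ and $5/3$, and each has an efficiently verifiable characterization, whereas $7/4$ is a limit of other values.
The largest value of $\rho$ for $n$ players is $\sqrt{n/2}+O(1)$.
For each fixed $\Delta\ge18$, deciding whether $\rho=2-1/\Delta$ is NP-hard under Turing reductions.

\medskip
\noindent\textbf{Keywords:} Cooperative game $\cdot$ Approximate population monotonicity $\cdot$ Independent set $\cdot$ Fractional matching

\noindent\textbf{Mathematics Subject Classification:} 05C57 $\cdot$ 05C69 $\cdot$ 91A12 $\cdot$ 91A43
\end{abstract}

\section{Introduction}
In an independent set game, the edges of a graph are the players.
A coalition controls a vertex when it contains every edge at that vertex, and it earns the size of a largest independent set of controlled vertices.
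Following \cite{WXDX22}, one may read the vertices as projects and the edges as participants.
Each participant is needed by two projects and can work on only one of them.

A population monotonic allocation scheme (PMAS) \cite{Spru90} divides the earnings of every coalition so that nobody loses when further players arrive.
This is a strong demand, and in an independent set game it already fails whenever the graph has no pendant edge.
A sponsor can restore monotonicity by subsidizing the coalitions, and will want to know how large the subsidy must be.
We measure it by the least number $\rho$ for which some monotonic scheme pays every coalition between its value and $\rho$ times its value.
Equivalently, $1/\rho$ is the largest fraction of the value that a monotonic scheme can always pay out without a subsidy.

The core of independent set games was treated by Deng et al.\ \cite{DIN99}, and the cores of their subgames in \cite{ELN12,DLN13}.
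Xiao et al.\ \cite{XWF21} determined the convex instances, and Liu et al.\ \cite{LXF21} described the PMASes of those instances.
The existence of a PMAS has also been characterized for matching games \cite{XF22} and assignment games \cite{Soly22}.
Immorlica et al.\ \cite{IMM08} proved worst-case lower bounds on approximate schemes for several other games, among them matching games.
The work closest to ours is that of Wang et al.\ \cite{WXDX22}.
They call a non-pendant edge \emph{of type I} if it meets no pendant edge.
Their main theorem says that an independent set game has a PMAS exactly when all vertices are within distance two of a pendant vertex and no two edges of type I meet.
This settles when $\rho=1$.
We know of no earlier result on the value of $\rho$ for the remaining graphs.

We extend their theorem to a quantitative one for all graphs.
Delete both ends of every pendant edge, and delete every edge whose ends have at least two common neighbors of degree two in the original graph.
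Let $\Delta$ be the maximum degree of what remains, with $\Delta=1$ if no edge remains.
Our main result, Theorem \ref{thm:main}, gives the sharp bounds
\[
2-\frac1\Delta\le\rho\le\frac{\Delta+1}{2},
\]
with equality on the left whenever the remaining graph is bipartite.
The characterization of Wang et al.\ is the consequence that $\rho=1$ exactly when $\Delta=1$.
The theorem also characterizes the games with $\rho=3/2$ and with $\rho=5/3$, and shows that no further value occurs below $7/4$.
Thus a game without a PMAS needs a subsidy of at least fifty percent for some coalition.
No finite list of values reaches beyond $7/4$, since values of $\rho$ accumulate there.
We also determine $\rho$ for every cubic graph, and find its worst case for $n$ players up to an additive constant.
Finally, deciding whether $\rho=2-1/\Delta$ is easy for $\Delta\le3$, but we prove it NP-hard under Turing reductions for each fixed $\Delta\ge18$.

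Section \ref{sec:prelim} fixes the terminology.
Section \ref{sec:main} reduces the problem to one about fractional matchings and proves the results.
Section \ref{sec:discussion} compares them with the known characterizations and lists open questions.

\section{Preliminaries}
\label{sec:prelim}
\subsection{Game theory}
A \emph{cooperative game} is a pair $(E,\gamma)$, where $E$ is a finite set of players and $\gamma:2^E\to\mathbb{R}$ satisfies $\gamma(\emptyset)=0$.
An \emph{allocation scheme} assigns a non-negative vector $\boldsymbol{x}_S=(x_{S,e})_{e\in S}$ to each non-empty coalition $S\subseteq E$.
For $r\ge1$, we call the scheme an \emph{$r$-PMAS} if it has the following properties:
\begin{enumerate}
\item[\textendash] \emph{approximate efficiency}: $\gamma(S)\le\sum_{e\in S}x_{S,e}\le r\gamma(S)$ for every non-empty $S$;
\item[\textendash] \emph{monotonicity}: $x_{S,e}\le x_{T,e}$ whenever $e\in S\subseteq T$.
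\end{enumerate}
A $1$-PMAS is a PMAS.
The conditions are linear in the payoffs and in $r$, so there is a least admissible $r$ as soon as there is one at all.

\subsection{Graph theory}
Graphs are finite and simple, and $\alpha$ and $\chi$ denote the independence number and the chromatic number.
Let $G=(V,E)$ be a graph.
We write $N(v)$ for the set of neighbors of $v$ and $\delta(v)$ for the set of edges at $v$, and put
\[
\delta(U)=\bigcup_{v\in U}\delta(v),\quad
N(u,v)=\big\{z:N(z)=\{u,v\}\big\},\quad
V\langle S\rangle=\{v:\delta(v)\subseteq S\}.
\]
These symbols always refer to $G$, even when a subgraph is under discussion.
A vertex of degree one is \emph{pendant}, and so is the edge at it.
A \emph{fractional matching} gives non-negative weights to the edges so that the weights at each vertex sum to at most one.

\section{Approximate population monotonicity of independent set games}
\label{sec:main}
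From now on $G=(V,E)$ has no isolated vertex.
Its \emph{independent set game} is $\Gamma_G=(E,\gamma)$ with $\gamma(S)=\alpha(G[V\langle S\rangle])$.
Let $\rho(G)$ be the least $r\ge1$ such that $\Gamma_G$ has an $r$-PMAS.

Let $W$ be the set of vertices that lie on no pendant edge.
The edges of $G[W]$ are precisely the edges of type I.
Call such an edge $uv$ \emph{redundant} if $|N(u,v)|\ge2$.
The \emph{reduced graph} $H$ is obtained from $G[W]$ by deleting all redundant edges.
The \emph{reduced degree} $\Delta$ is the maximum degree of $H$, or $1$ if $H$ has no edge.
Note that $H=G$ if $G$ has minimum degree at least three, or if $G$ is triangle-free with minimum degree at least two.

\subsection{From schemes to fractional matchings}
A set $U\subseteq W$ is \emph{closed} if no vertex $z\in W\setminus U$ has $N(z)\subseteq U$.
For every coalition $S$, the set $U_S=V\langle S\rangle\cap W$ is closed.
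A vertex whose neighbors all lie in $W$ lies in $W$ itself.
Hence, for $U\subseteq W$, the \emph{closure}
\[
\overline U=V\langle\delta(U)\rangle=U\cup\{z:N(z)\subseteq U\}
\]
is a closed subset of $W$, and it equals $U$ when $U$ is closed.

Vertices of $W$ have degree at least two in $G$, so the closure of a pair $\{u,v\}\subseteq W$ is $\{u,v\}\cup N(u,v)$.
Both ends of a redundant edge have degree at least three in $G$.
Consequently, if $u,v\in W$ and $z\in N(u,v)$, then $zu$ and $zv$ are edges of $H$.

\begin{lemma}\label{lem:value}
If $U$ is closed, then $\alpha(G[U])=\alpha(H[U])$.
If a coalition $S$ contains $p(S)$ pendant edges, then $\gamma(S)=p(S)+\alpha(H[U_S])$.
\end{lemma}
\begin{proof}
Among the maximum independent sets of $H[U]$, choose $I$ with the most vertices of degree two in $G$.
Suppose that $u,v\in I$ are adjacent in $G$.
Then $uv$ is redundant, and there are distinct $z,z'\in N(u,v)$.
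They lie in $U\setminus I$, and exchanging $u,v$ for $z,z'$ contradicts the choice of $I$.
So $I$ is independent in $G$, which proves the first claim.

Every vertex of $V\langle S\rangle\setminus W$ is an end of a pendant edge in $S$.
Hence $\gamma(S)\le p(S)+\alpha(G[U_S])$.
Conversely, an independent set of $G[U_S]$ stays independent when we add one pendant end of each pendant edge in $S$.
\end{proof}

For a fractional matching $m$ of $H$, let $m(U)$ be the total weight of the edges of $H[U]$.
Given $r\ge1$, we say that $m$ is \emph{$r$-feasible} if
\begin{equation}\label{eq:feasible}
|U|-m(U)\le r\,\alpha(H[U])
\end{equation}
for every closed set $U$.
An \emph{obstruction} for $m$ and $r$ is an inclusion-minimal closed set that violates \eqref{eq:feasible}.
Obstructions are non-empty, and the next lemma is our tool for excluding them.

\begin{lemma}\label{lem:obstruction}
Let $U$ be an obstruction, let $I$ be a non-empty independent set of $H[U]$, and let $J$ be the set of neighbors of $I$ in $H[U]$.
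Then the edges of $H[U]$ that meet $J$ have total weight less than
\[
|J|-(r-1)|I|.
\]
In particular, if all weights are at least $2-r$, then $H[U]$ has minimum degree at least two.
\end{lemma}
\begin{proof}
We first check that $U'=U\setminus(I\cup J)$ is closed.
A vertex of $W\setminus U$ has a neighbor outside $U$, and a vertex of $J$ has a neighbor in $I$.
A vertex $v\in I$ lies on some edge of $G$ that is not redundant: if $vw$ is redundant, take an edge from $v$ to $N(v,w)$.
The other end of this edge lies in $J$ or outside $U$.
So $U'$ is closed, and by minimality it satisfies \eqref{eq:feasible}.

Since $\alpha(H[U])\ge\alpha(H[U'])+|I|$ and $U$ violates \eqref{eq:feasible}, we obtain
\[
|I|+|J|-\big(m(U)-m(U')\big)>r|I|.
\]
Here $m(U)-m(U')$ is the weight in question.
For the last claim, let $I$ consist of a vertex of degree zero or one.
\end{proof}

Solymosi \cite{Soly22} observed that a PMAS is determined by its payoffs on the essential coalitions.
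In the same spirit, an optimal approximate scheme can be built from payoffs on the stars $\delta(v)$.

\begin{lemma}\label{lem:reduction}
The game $\Gamma_G$ has an $r$-PMAS if and only if $H$ has an $r$-feasible fractional matching.
\end{lemma}
\begin{proof}
Suppose that each $v\in W$ is given a non-negative vector $\boldsymbol{y}_v=(y_{v,e})_{e\in\delta(v)}$ with sum one.
Since $\max\{a,b\}=a+b-\min\{a,b\}$, every $U\subseteq W$ satisfies
\begin{equation}\label{eq:identity}
\sum_{e\in\delta(U)}\ \max_{v\in e\cap U}y_{v,e}
=|U|-\sum_{uv\in E(G[U])}\min\{y_{u,uv},y_{v,uv}\}.
\end{equation}

Let $m$ be $r$-feasible.
As $m$ is a fractional matching, we can choose the vectors so that $y_{v,e}\ge m_e$ for every edge $e$ of $H$ at $v$.
Define
\begin{equation}\label{eq:scheme}
x_{S,e}=
\begin{cases}
1&\text{if $e$ is pendant,}\\
\max\{y_{v,e}:v\in e\cap U_S\}&\text{if $e$ has an end in $U_S$,}\\
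0&\text{otherwise.}
\end{cases}
\end{equation}
The scheme is monotonic because $U_S$ grows with $S$.
The star of each vertex of $U_S$ receives at least one, and the stars of an independent set of $G$ are disjoint.
So $S$ receives at least $p(S)+\alpha(G[U_S])=\gamma(S)$.
By \eqref{eq:identity}, it receives at most $p(S)+|U_S|-m(U_S)$, which is at most $r\gamma(S)$ by \eqref{eq:feasible} and Lemma \ref{lem:value}.

Conversely, take an $r$-PMAS.
For $v\in W$ we have $\gamma(\delta(v))\ge1$, so we can scale $\boldsymbol{x}_{\delta(v)}$ down to a vector $\boldsymbol{y}_v$ with sum one.
Then $m_{uv}=\min\{y_{u,uv},y_{v,uv}\}$ is a fractional matching of $G[W]$.
Let $U$ be non-empty and closed.
The coalition $\delta(U)$ has value $\alpha(H[U])$, and by monotonicity it receives at least the left side of \eqref{eq:identity}.
Therefore
\begin{equation}\label{eq:withredundant}
|U|-\sum_{e\in E(G[U])}m_e\le r\,\alpha(H[U]).
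\end{equation}

Suppose that the restriction of $m$ to $H$ has an obstruction $U$.
By \eqref{eq:withredundant}, $G[U]$ contains a redundant edge $uv$.
Take distinct $z,z'\in N(u,v)$, and note that both lie in $U$.
The pair $\{u,z\}$ is closed, because the only other neighbor $v$ of $z$ has degree at least three.
So \eqref{eq:withredundant} gives $m_{uz}\ge2-r$, and likewise $m_{vz'}\ge2-r$.
This contradicts Lemma \ref{lem:obstruction} for $I=\{z,z'\}$ and $J=\{u,v\}$.
\end{proof}

\subsection{Edges in approximate PMASes}
Wang et al.\ \cite[Lemmas 4 and 5]{WXDX22} obtain their necessary conditions from the coalitions $\delta(u)\cup\delta(v)$.
The same coalitions give a lower bound on $\rho(G)$.

\begin{lemma}\label{lem:lower}
If $m$ is $r$-feasible, then $m_e\ge2-r$ for every edge $e$ of $H$.
Consequently, $\rho(G)\ge2-1/\Delta$.
\end{lemma}
\begin{proof}
Let $e=uv$.
If $N(u,v)=\emptyset$, apply \eqref{eq:feasible} to the closed set $\{u,v\}$.
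Otherwise $N(u,v)=\{z\}$, and $\{u,v,z\}$ is a closed triangle of $H$.
Then $m_{uv}+m_{zu}+m_{zv}\ge3-r$, while $m_{zu}+m_{zv}\le1$.
This proves the first claim.
If $H$ has an edge, summing at a vertex of maximum degree gives $\Delta(2-r)\le1$.
If it has none, the bound reads $\rho(G)\ge1$.
\end{proof}

For the upper bound we use constant weights and a linear form of Tur\'an's theorem.

\begin{lemma}\label{lem:upper}
Let $c$ and $D$ be integers with $2\le c\le D+1$, and let $X$ be a graph with $\chi(X)\le c$.
Then
\[
|V(X)|-\frac{|E(X)|}{D}\le\Big(c-\frac{c(c-1)}{2D}\Big)\alpha(X)\le\frac{D+1}{2}\,\alpha(X).
\]
\end{lemma}
\begin{proof}
Write $n=|V(X)|$.
We claim that $(c-1)n-|E(X)|\le\binom c2\alpha(X)$.
Delete a vertex of minimum degree $d$ together with its neighbors.
This removes $d+1$ vertices and at least $\binom{d+1}2$ edges, and lowers $\alpha$ by at least one.
The claim follows by induction, since
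\[
\binom c2-(c-1)(d+1)+\binom{d+1}2=\frac{(c-d-1)(c-d-2)}2\ge0.
\]
Adding $D-c+1$ times the inequality $n\le c\,\alpha(X)$ and dividing by $D$ gives the first bound.
Its coefficient is non-decreasing in the integer $c$ for $c\le D+1$, and equals $(D+1)/2$ at $c=D+1$.
\end{proof}

The weights $m_e=1/\Delta$ form a fractional matching of $H$.
Applying Lemma \ref{lem:upper} to the graphs $H[U]$, and then Lemma \ref{lem:reduction}, we get
\begin{equation}\label{eq:upper}
\rho(G)\le c-\frac{c(c-1)}{2\Delta}\le\frac{\Delta+1}2,
\qquad\text{where }c=\max\{2,\chi(H)\}.
\end{equation}
The following example shows that these bounds are attained. It uses averaging over coalitions, as in \cite{IMM08}.

\begin{example}\label{ex:sharp}
Let $G$ be the complete $c$-partite graph with parts of size $s$, where $(c-1)s\ge2$.
Then $H=G$ and $\Delta=(c-1)s$.
A set with one vertex from each part is a closed clique, and each edge lies in a fraction $1/s^2$ of these sets.
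A fractional matching has total weight at most $cs/2$, so one of these cliques has weight at most $c/(2s)=c(c-1)/(2\Delta)$.
Hence the first inequality of \eqref{eq:upper} is an equality.
For $s=1$ we obtain $\rho(K_{\Delta+1})=(\Delta+1)/2$.
$\lhd$
\end{example}

\subsection{Odd cycles in approximate PMASes}
The lower and upper bounds agree for $\Delta\le2$.
For $\Delta=3$ they leave the interval $[5/3,2]$, and triangles begin to matter.
Let $m$ be $r$-feasible, and let $T$ be a closed triangle of $H$ such that $s$ edges of $H$ have exactly one end in $T$.
Summing the weights at the three vertices and using Lemma \ref{lem:lower} gives $3\ge2(3-r)+s(2-r)$, that is,
\begin{equation}\label{eq:triangle}
r\ge2-\frac1{s+2}.
\end{equation}

\begin{lemma}\label{lem:three}
Let $\Delta=3$.
If every triangle of $H$ has at most one vertex of degree three in $H$, then $\rho(G)=5/3$.
Otherwise $\rho(G)\ge7/4$.
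\end{lemma}
\begin{proof}
In the first case, choose in each triangle of $H$ an edge whose ends both have degree two in $H$.
Give the chosen edges weight $2/3$ and all other edges weight $1/3$.
An end of a chosen edge lies in only one triangle, so this is a fractional matching.
Suppose that it has an obstruction $U$ for $r=5/3$.
By Lemma \ref{lem:obstruction}, the minimum degree $d$ of $H[U]$ is two or three.
If $H[U]$ contains a triangle, that triangle has weight at least $4/3$.
This contradicts Lemma \ref{lem:obstruction} for $I=\{v\}$, where $v$ is an end of its chosen edge.
If $H[U]$ is triangle-free, let $v$ have degree $d$ in $H[U]$.
At least $d^2$ edges of $H[U]$ meet the neighbors of $v$.
Since $d^2/3\ge d-2/3$, we again contradict Lemma \ref{lem:obstruction}.
So $\rho(G)\le5/3$, and Lemma \ref{lem:lower} gives equality.

Now let $T$ be a triangle of $H$ with at least two vertices of degree three in $H$.
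If $T$ is closed, then \eqref{eq:triangle} gives $\rho(G)\ge7/4$.
Assume that it is not, and let $z\in\overline T\setminus T$.
No edge $za$ is redundant: otherwise $N(z,a)$ would consist of the two vertices of $T\setminus\{a\}$, which are adjacent to each other.
So all edges at $z$ belong to $H$.

If some such $z$ has only two neighbors $a$ and $b$, then $N(a,b)=\{z\}$, because $ab$ is not redundant.
Thus $\{a,b,z\}$ is a closed triangle, and two edges join it to the third vertex of $T$.
Again \eqref{eq:triangle} gives $\rho(G)\ge7/4$.
Otherwise every such $z$ is adjacent to all of $T$.
Since $\Delta=3$, there is only one, and $\overline T$ induces $K_4$ in $H$.
Every fractional matching has $m(\overline T)\le2$, so $\rho(G)\ge2$.
\end{proof}

For cubic graphs, the triangles determine $\rho$ completely.

\begin{proposition}\label{prop:cubic}
Let $G$ be cubic.
Then $\rho(G)=5/3$ if $G$ is triangle-free, $\rho(G)=2$ if two triangles share an edge, and $\rho(G)=9/5$ otherwise.
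\end{proposition}
\begin{proof}
Here $H=G$, and a triangle is closed unless it lies in a component $K_4$.
Lemma \ref{lem:three} gives the first case.
In the second case, \eqref{eq:upper} gives $\rho(G)\le2$, and a component $K_4$ forces equality.
If there is no such component, take triangles $uva$ and $uvb$.
Their weights add up to the weight at $u$ plus the weight at $v$.
So one of them has weight at most one, and $\rho(G)\ge2$.

In the third case, the triangles are vertex-disjoint, and \eqref{eq:triangle} gives $\rho(G)\ge9/5$.
Let $V_0$ consist of the vertices on triangles, $V_1$ of the other vertices with a neighbor in $V_0$, and $V_2$ of the rest.
Give weight $2/5$ to the edges of triangles and to the edges inside $V_1$, weight $1/5$ to the other edges meeting $V_0$, and weight $1/3$ to the edges meeting $V_2$.
This is a fractional matching.
Suppose that it has an obstruction $U$ for $r=9/5$.
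Then $H[U]$ has minimum degree at least two.

Call a vertex of $U$ \emph{light} if its edges in $H[U]$ weigh less than $3/5$ in total.
A light vertex has degree two in $H[U]$, lies in $V_1$, and has no neighbor in $U\cap V_1$.
So no two light vertices are adjacent.
Hence, if $H[U]$ has a vertex of degree two, it has one with no light neighbor.
The edges of $H[U]$ meeting its two neighbors weigh at least $6/5$. If the neighbors are adjacent, the triangle alone supplies this weight.
This contradicts Lemma \ref{lem:obstruction}.

So $H[U]$ is a union of components of $G$.
By Lemma \ref{lem:obstruction}, the edges meeting $N(v)$ weigh less than $11/5$ for every $v\in U$.
If $v\in V_0$, they comprise the triangle at $v$, the edges leaving it at its other two vertices, and three further edges at the third neighbor of $v$.
These weigh at least $6/5+2/5+3/5=11/5$.
Thus $U$ avoids $V_0$, and so $U\subseteq V_2$.
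But then nine edges of weight $1/3$ meet $N(v)$, a contradiction.
\end{proof}

For $\Delta=4$, pentagons can compete for weight along arbitrarily long chains.
This produces values just above $7/4$.

\begin{lemma}\label{lem:limit}
For every integer $L\ge1$ there is a graph $G$ with $\Delta=4$ and $\frac74<\rho(G)\le\frac74+\frac1{8L}$.
\end{lemma}
\begin{proof}
Take vertices $a_0,\dots,a_L$, $b_0,\dots,b_L$, $w_1,\dots,w_L$, and form the union of the pentagons $C_j=a_{j-1}w_ja_jb_jb_{j-1}$ for $1\le j\le L$.
Attach leaves to $a_0$, $a_L$ and all $b_j$ until these vertices have degree four, and call the result $H$.
Obtain $G$ by adding a vertex $h$ adjacent to all of $H$, and a pendant edge at $h$.
Then $H$ is the reduced graph of $G$, and every subset of $V(H)$ is closed.

Suppose that $m$ is $7/4$-feasible.
By Lemma \ref{lem:lower}, each edge at a vertex of degree four in $H$ has weight exactly $1/4$.
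Each pentagon has weight at least $3/2$, so the two edges at $w_j$ weigh at least $3/4$ together.
Hence the path $a_0w_1a_1\cdots w_La_L$ weighs at least $3L/4$.
Counting its edges at the vertices $a_j$ instead, it weighs at most $2\cdot\frac14+\frac34(L-1)<3L/4$.
So $\rho(G)>7/4$.

Next give every edge of $H$ weight $1/4$, and add $(j-1)/(4L)$ on $a_{j-1}w_j$ and $(L-j)/(4L)$ on $w_ja_j$.
This is a fractional matching.
With $r=\frac74+\frac1{8L}$, each pentagon has weight $\frac32-\frac1{4L}=5-2r$.
Suppose that $U$ is an obstruction.
Then $H[U]$ has minimum degree at least two, so $U$ contains no leaf.
Let $i$ be least such that $U$ meets $\{a_i,b_i\}$.
If $i>0$, then $w_i\notin U$, because $a_{i-1}\notin U$.
The degree condition now forces $i<L$ and $V(C_{i+1})\subseteq U$.
The set $I=\{b_i,w_{i+1}\}$ has neighbor set $J=\{a_i,a_{i+1},b_{i+1}\}$ in $H[U]$, and every edge of $C_{i+1}$ meets $J$.
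Since $|J|-(r-1)|I|=5-2r$, this contradicts Lemma \ref{lem:obstruction}.
\end{proof}

\subsection{A quantitative characterization}
Lemmas \ref{lem:lower}, \ref{lem:three} and \ref{lem:limit}, together with \eqref{eq:upper}, prove the main theorem.

\begin{theorem}\label{thm:main}
Let $G$ be a graph without isolated vertices, with reduced graph $H$ and reduced degree $\Delta$, and let $c=\max\{2,\chi(H)\}$.
Then
\[
2-\frac1\Delta\le\rho(G)\le c-\frac{c(c-1)}{2\Delta}\le\frac{\Delta+1}2.
\]
In particular, $\rho(G)=2-1/\Delta$ whenever $H$ is bipartite. Moreover:
\begin{enumerate}[label={\upshape(\roman*)}]
\item $\rho(G)=1$ if and only if $\Delta=1$;
\item $\rho(G)=3/2$ if and only if $\Delta=2$;
\item $\rho(G)=5/3$ if and only if $\Delta=3$ and every triangle of $H$ has at most one vertex of degree three in $H$;
\item $\rho(G)\ge7/4$ in all other cases.
\end{enumerate}
For every $\varepsilon>0$, the function $\rho$ takes infinitely many values between $7/4$ and $7/4+\varepsilon$.
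\end{theorem}

The reduced graph and its triangles are easy to compute, and \eqref{eq:scheme} turns the fractional matchings above into payoffs.
This has the following algorithmic consequence.

\begin{corollary}\label{cor:algorithm}
Whether $\rho(G)<7/4$ can be decided in polynomial time.
If $\rho(G)<7/4$, or $H$ is bipartite, or $G$ is cubic, then $\rho(G)$ can be computed in polynomial time, and so can the payoffs of any given coalition under a fixed $\rho(G)$-PMAS.
\end{corollary}

Splitting the reduced graph into two parts of small degree gives a bound that depends only on the number of players.

\begin{theorem}\label{thm:players}
Let $k\ge2$ be an integer.
If $G$ has at most $\binom k2$ edges, then $\rho(G)\le k/2$, and $K_k$ attains this bound.
Hence the largest value of $\rho$ among independent set games with $n$ players is $\sqrt{n/2}+O(1)$.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:main}, we may assume that $\Delta\ge k$.
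Vertices of $W$ are not pendant, so $|E|>k$, and therefore $k\ge4$.
Repeatedly delete a vertex of maximum degree from $H$, and let $d_j$ be the maximum degree after $j$ deletions.
If $d_j\ge k-1-j$ for all $1\le j\le k-2$, then $|E|\ge k+\binom{k-1}2>\binom k2$.
So $d_j\le k-2-j$ for some $j$ in this range.

Let $A$ be the set of the first $j$ deleted vertices, and let $B=W\setminus A$.
The graphs $H[A]$ and $H[B]$ have maximum degree at most $D_A=\max\{1,j-1\}$ and $D_B=\max\{1,k-2-j\}$, respectively.
As $(j-1)+(k-2-j)=k-3\ge1$, we have $D_A+D_B\le k-2$.
Use weight $1/D_A$ inside $A$, weight $1/D_B$ inside $B$, and weight zero between them.
For any $U\subseteq W$, Lemma \ref{lem:upper} applied to $H[U\cap A]$ and $H[U\cap B]$ gives
\[
|U|-m(U)\le\frac{D_A+D_B+2}{2}\,\alpha(H[U])\le\frac k2\,\alpha(H[U]).
\]
So $\rho(G)\le k/2$.
Equality for $K_k$ is clear if $k=2$, and follows from Example \ref{ex:sharp} otherwise.
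Adding components $K_2$ does not change $H$.
Thus, for $\binom k2\le n\le\binom{k+1}2$, the largest value lies between $k/2$ and $(k+1)/2$.
\end{proof}

\subsection{Limits of efficient verification}
We now show that, unless $\mathrm{P}=\mathrm{NP}$, efficient tests for $\rho(G)\le r$ do not exist for all $r<2$.
Fix an integer $k\ge18$ and put $r=2-1/k$.
Call a graph $X$ \emph{bad} if
\[
|V(X)|-\frac{|E(X)|}{k}>r\,\alpha(X).
\]

Let $\mathcal P$ be a family of pairs of non-adjacent vertices of a non-empty graph $X$.
For each pair, add two \emph{guards}, that is, new vertices adjacent to exactly the two members of the pair.
Assume that the vertices of $X$ now have degree at most $k$.
Attach leaves to them until their degree is exactly $k$, and call the result $H$.
Finally, add a vertex $h$ adjacent to all vertices of $H$ except the guards, and a pendant edge at $h$.
Denote this graph by $G(X,\mathcal P)$.

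For $u,v\in V(H)$, the set $N(u,v)$ is non-empty only if $\{u,v\}\in\mathcal P$.
So no edge is redundant, the reduced graph is $H$, and $\Delta=k$.
A subset of $V(H)$ is closed exactly when it contains the guards of every pair of $\mathcal P$ that it contains.

\begin{lemma}\label{lem:gadget}
We have $\rho(G(X,\mathcal P))>r$ if and only if $X$ has a bad induced subgraph that contains no pair of $\mathcal P$.
\end{lemma}
\begin{proof}
Every edge of $H$ has an end of degree $k$ in $H$.
By Lemma \ref{lem:lower}, the only candidate for an $r$-feasible fractional matching is therefore $m\equiv1/k$.
The vertex set of a bad induced subgraph of $X$ with no pair of $\mathcal P$ is closed and violates \eqref{eq:feasible}.

Conversely, let $U$ be an obstruction for this $m$.
If $U$ contained a pair of $\mathcal P$, it would contain its two guards.
Taking these as $I$ in Lemma \ref{lem:obstruction} would give $4/k<2/k$.
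So $U$ contains no pair.
As $H[U]$ has minimum degree at least two, $U$ contains neither guards nor leaves.
Thus $U$ induces a bad subgraph of $X$.
\end{proof}

The reduction below encodes satisfiability by forbidden pairs, as in \cite{GMO76}, and uses a minimal counterexample as a gadget, in the spirit of \cite{KST93}.
It relies on three known results.
\begin{enumerate}[label={(\alph*)}]
\item Satisfiability is NP-complete for formulas with at most three literals per clause and at most three occurrences of each variable \cite{Tove84}.
\item For each prime $q\equiv1\pmod{20}$, there is an explicit $6$-regular Cayley graph of $\mathrm{PSL}_2(q)$ with girth at least $2\log_5q$ and least eigenvalue at least $-2\sqrt5$ \cite{LPS88}. It can be constructed in time polynomial in $q$.
\item A $d$-regular graph on $n$ vertices with least eigenvalue $-\lambda<0$ has independence number at most $n\lambda/(d+\lambda)$. This is Hoffman's bound; see \cite{Haem21}.
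\end{enumerate}

\begin{theorem}\label{thm:hard}
For each fixed integer $k\ge18$, it is NP-hard under polynomial-time Turing reductions to decide whether a graph $G$ of reduced degree $k$ has $\rho(G)=2-1/k$.
\end{theorem}
\begin{proof}
Assume an oracle for this problem, and take a formula as in (a) with $s$ clauses.
Let $\ell$ be the least integer with $(1+1/k)^\ell\ge7s$.
Let $q$ be the least prime with $q\equiv1\pmod{20}$ and $q\ge5^{\ell+1}$.
By the prime number theorem for arithmetic progressions, $q$ is polynomially bounded in $s$.
Let $Y$ be the graph from (b), and let $n$ be its order.
Its girth is at least $2\ell+2$, and (c) gives $\alpha(Y)<3n/7$.
Since $k\ge18$, we have
\[
n-\frac{3n}{k}\ge\Big(2-\frac1k\Big)\frac{3n}7>r\,\alpha(Y),
\]
so $Y$ is bad.

By Lemma \ref{lem:gadget} with $\mathcal P=\emptyset$, the oracle tells us whether a given induced subgraph of $Y$ has a bad induced subgraph.
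Delete vertices from $Y$ one at a time for as long as this property can be kept.
After polynomially many queries, we obtain a bad graph $X$ with no bad proper induced subgraph.

We claim that $X$ has at least $7s$ vertices.
In $G(X,\emptyset)$, the set $V(X)$ is an obstruction for $m\equiv1/k$.
By Lemma \ref{lem:obstruction}, $X$ has minimum degree at least two, and every non-empty independent set $I$ of $X$, with neighbor set $J$ in $X$, satisfies
\[
\frac{2|I|}k<|J|-\Big(1-\frac1k\Big)|I|,
\qquad\text{that is,}\qquad |J|>\Big(1+\frac1k\Big)|I|.
\]
Fix a vertex of $X$, and let $I_j$ be the set of ends of walks of length $j$ from it in $X$.
The neighbor set of $I_j$ is $I_{j+1}$.
For $j\le\ell$, the set $I_j$ is independent, because $X$ has no odd cycle of length at most $2\ell+1$.
Hence $|I_\ell|\ge(1+1/k)^\ell\ge7s$, as claimed.

Since $X$ has maximum degree at most six, we can greedily pick pairwise non-adjacent vertices $v_C$, one for each clause $C$.
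Form $X'$ by replacing each $v_C$ with one copy for each literal of $C$, every copy having the neighbors of $v_C$.
No two copies are adjacent.
Let $\mathcal P$ consist of the pairs of copies that belong to the same clause or carry complementary literals.
A copy lies in at most four pairs, so its degree is at most $6+8$ after the guards are added.
Every other vertex of $X'$ has degree at most $18$.
So $G(X',\mathcal P)$ is defined.

An induced subgraph of $X'$ with no pair of $\mathcal P$ uses at most one copy of each $v_C$, and is thus isomorphic to an induced subgraph of $X$.
By the minimality of $X$, it is bad exactly when it contains one copy of every $v_C$ and all the vertices that were not replaced.
Such a subgraph exists exactly when one can select a literal in each clause without selecting complementary literals.
By Lemma \ref{lem:gadget}, the formula is satisfiable if and only if $\rho(G(X',\mathcal P))>r$.
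One more query decides this.
\end{proof}

\section{Discussion}
\label{sec:discussion}
The reduced graph places the earlier characterizations on a common scale.
A redundant edge always comes with a vertex of degree two in $H$, so $H=G[W]$ whenever $\Delta=1$.
The convexity criterion of \cite{XWF21}, that every non-pendant edge meets a pendant edge, therefore says that $H$ has no edge.
Likewise, $\Delta=1$ says that no two edges of type I meet.
In that case each vertex of $W$ has a neighbor outside $W$, and so every vertex is within distance two of a pendant vertex.
Thus Theorem \ref{thm:main}(i) recovers the theorem of \cite{WXDX22}, whose distance condition turns out to follow from its other condition.

Several questions remain open.
For fixed $r$, deciding whether $\rho(G)\le r$ is easy when $r<7/4$ and hard when $r=35/18$. We do not know its complexity in between, even at $r=7/4$.
We also do not know whether Theorem \ref{thm:hard} can be replaced by coNP-hardness under many-one reductions.
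Finally, Proposition \ref{prop:cubic} suggests looking for an exact formula for $\rho$ on all graphs of reduced degree three.

\end{document}
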